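# A Classical Envelope Determines the Quadratic Causal Rate Distortion Function on Abstract Alphabets up to a Factor 27

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square-integrable Hilbert-valued signal, adapted to a source on Polish alphabets, is to be reproduced causally over a finite horizon under mean squared error. A *completion* of the signal adds to each sample a term whose conditional mean, given the present and past of the source, is zero. It is shown that the upper envelope of the classical rate distortion functions of all completions determines the causal rate distortion function within a factor 27. The comparison is at the same distortion, and it holds for every source law, dimension and horizon. The least entropy of causal codes with time sharing is within a larger absolute factor of the same envelope. Both results extend to smooth, strongly convex fidelity criteria with arbitrary memory, with the constants multiplied by the condition number. For finite-dimensional linear Gaussian models under squared error the envelope is exact. For centered finite-dimensional signals under squared error, the slope at zero rate is determined within a factor 27 by the least sub-Gaussian constant of a completion.

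## I. INTRODUCTION

The subject of this paper is the relation between causal and classical lossy compression for sources with arbitrary memory. Let $X=(X_0,\ldots,X_n)$ be a source on Polish alphabets, and write $X^i=(X_0,\ldots,X_i)$. Let $\xi_i=\xi_i(X^i)$ be square-integrable Hilbert-valued signals; the usual case is $\xi_i=X_i$. The causal rate distortion function is

$$\overrightarrow R(D)=\inf\Big\{I(X;Y):\ Y\text{ causal},\ \sum_{i=0}^nE|\xi_i-Y_i|^2\le D\Big\}.\tag{1}$$

Here $Y$ is causal if it is generated by a product $\otimes_{i=0}^nq_i(dy_i;y^{i-1},x^i)$. For such $Y$, mutual and directed information coincide.

Write $R_\eta$ for Shannon's rate distortion function of a random vector $\eta$ under squared error. Call $\xi+Z$ a *completion* of $\xi$ if $Z=Z(X)$ is square-integrable and $E[Z_i|X^i]=0$ for every $i$. A causal reproduction is orthogonal to every such $Z$. If it reproduces $\xi$ with distortion $D$, it therefore reproduces $\xi+Z$ with distortion $D+E|Z|^2$. Hence the envelope

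$$R^\sharp(D)=\sup_ZR_{\xi+Z}\big(D+E|Z|^2\big)\tag{2}$$

is a lower bound on (1). The main result is that this bound is always of the right order:

$$R^\sharp(D)\le\overrightarrow R(D)\le27\,R^\sharp(D).\tag{3}$$

No stationarity, Markov property or density is assumed, and the distortion is the same on both sides. Three further results are proved.

1. The least entropy of causal codes with time sharing lies between $R^\sharp(D)$ and an absolute multiple of it. This statement and (3) extend to smooth, strongly convex fidelity criteria with memory, at the price of the condition number (Theorem 2.4).
2. For a finite-dimensional Gaussian source and a linear signal, $\overrightarrow R=R^\sharp$. The optimal causal kernel is Shannon's kernel for a Gaussian completion (Theorem 5.1).
3. For a centered, nonzero, finite-dimensional signal, $\overrightarrow R$ has nonzero slope at zero rate if and only if some completion is sub-Gaussian. The equivalence is quantitative (Theorem 6.1).

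Section VI also shows that (3) fails with every constant if only $Z=0$ is used, and that 27 cannot be replaced by 1.

The function (1) goes back to Gorbunov and Pinsker [2]. It bounds from below the entropy of the causal codes of Neuhoff and Gilbert [3], and it is attained by sequential coding of many independent copies of the source [4]. Charalambous, Stavrou and Kourtellaris [1] formulated it on abstract alphabets. They observed that Shannon's optimal kernel is seldom causal, and asked whether the classical function can be recast in terms of causal products. Formula (2) makes the connection by keeping Shannon's function and changing the signal.

The known optimality conditions for (1) involve backward recursions over histories [5], [6]. Convex programs are available for scalar stationary Gaussian sources [7] and for Gauss–Markov sources [8]. Other comparisons are additive or are aimed at high resolution [9]–[11]. For general sources, Atay, Chandrasekaran and Kostina [12], using [13], place the zero-delay rate within $\log_2(R+3.4)+2+o(1)$ bits per step of the causal rate $R$ per step. Such bounds are strong at high rates, but they do not determine the order of the rate when it is small. I know of no earlier characterization of (1), or of the entropy of causal codes, by classical rate distortion functions that has bounded relative error for all sources and distortions.

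The closest precedent is Gaussian. Derpich, Østergaard and Quevedo [14] showed that the Gaussian rate distortion function for source-uncorrelated errors has a causal realization, and [7] combines such errors with a causal filter. The central step here is a counterpart for arbitrary laws. A noncausal *unbiased* description of an adapted signal can be replaced by a causal one at a constant factor in information.

Several ingredients are borrowed. The variables $Z$ are the nonanticipativity multipliers of Rockafellar and Wets [15]. The first half of Lemma 3.2 is the area argument in Zadik's proof of the majorizing measure theorem [16]; see also [17]–[19]. The bound on the filtering error is the discrete form of Duncan's theorem [20], [21]. Removal of bias by a random level of accuracy is due to McLeish [22] and to Rhee and Glynn [23], and was applied to compression in [24]. Querying at a rate tied to the current error, in Lemma 4.1, was suggested by Meyerson's algorithm [25].

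## II. PROBLEM FORMULATION

The source has law $\mu$ on a product $\mathcal X_{0,n}$ of Polish spaces. The reproduction alphabets $\mathcal Y_i$ are separable real Hilbert spaces, and $\mathcal Y=\oplus_{i=0}^n\mathcal Y_i$ has norm $|\cdot|$. Logarithms are natural. Rates and distortions are totals over the horizon. The constants below do not depend on $n$, so the inequalities are preserved by dividing by $n+1$ and taking upper limits.

Let $\mathcal H=L^2(\mu;\mathcal Y)$, with norm $\|\cdot\|$. Let $\mathcal A\subset\mathcal H$ be the closed subspace of *adapted* elements, those whose $i$th component is a function of $X^i$. Then

$$\mathcal A^\perp=\{Z\in\mathcal H:\ E[Z_i|X^i]=0,\ i=0,\ldots,n\}.$$

The orthogonal projection onto $\mathcal A^\perp$ is denoted by $\Pi$.

A *reproduction* is a $\mathcal Y$-valued variable $Y$ with $E|Y|^2<\infty$, generated from $X$ by a stochastic kernel. Its conditional mean and variance are

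$$m_Y=E[Y|X]\in\mathcal H,\qquad v_Y=E|Y-m_Y|^2.$$

It is causal exactly when, for each $i$, the law of $Y^i$ given $X$ depends only on $X^i$. In that case $m_Y\in\mathcal A$. A *mixture* of reproductions is a convex combination of their kernels. Under mixing, $m_Y$ and expected distortion are affine, and $I(X;Y)$ is convex.

**Assumptions 2.1.** The distortion $d:\mathcal X_{0,n}\times\mathcal Y\to[0,\infty)$ is measurable and differentiable in $y$, and $Ed(X,0)<\infty$. There are constants $0<\alpha\le\beta$ such that

$$\alpha|h|^2\le d(x,y+h)-d(x,y)-\langle\nabla_yd(x,y),h\rangle\le\beta|h|^2$$

for all $x,y,h$. Put $\kappa=\beta/\alpha$.

*Squared error* means $d(x,y)=|\xi(x)-y|^2$ with $\xi\in\mathcal A$. In this case $\kappa=1$.

Since $d\ge0$, the upper bound gives $|\nabla_yd|^2\le4\beta d$. Hence $\bar d(m)=Ed(X,m(X))$ is finite and continuous on $\mathcal H$. By the lower bound, a bound on $Ed(X,Y)$ implies a bound on $E|Y|^2$. Expanding $d$ about $m_Y$ gives

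$$\bar d(m_Y)+\alpha v_Y\le Ed(X,Y)\le\bar d(m_Y)+\beta v_Y.\tag{4}$$

### A. Causal Rate Distortion Function and Classical Envelope

A *causal code* is a reproduction $Y_i=f_i(X^i,U)$, where $U$ is independent of $X$ and $Y$ takes countably many values for each value of $U$. Its rate is $H(Y|U)$. For fixed $U$ it is a causal reproduction coder in the sense of [3], so $U$ amounts to time sharing.

**Definition 2.2.** With $\inf\emptyset=\infty$, let

$$\begin{aligned}
\overrightarrow R(D)&=\inf\{I(X;Y):\ Y\text{ causal},\ Ed(X,Y)\le D\},\\
\overrightarrow H(D)&=\inf\{H(Y|U):\ Y\text{ a causal code},\ Ed(X,Y)\le D\},\\
R^\sharp(D)&=\sup_{Z\in\mathcal A^\perp}\inf\{I(X;Y):\ E[d(X,Y)-2\langle Z,Y\rangle]\le D\}.
\end{aligned}$$

The last infimum has no causality constraint. For squared error,

$$E|\xi+Z-Y|^2=E|\xi-Y|^2-2E\langle Z,Y\rangle+\|Z\|^2,\tag{5}$$

so this definition of $R^\sharp$ agrees with (2).

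**Lemma 2.3.** If $m_Y\in\mathcal A$ and $Ed(X,Y)\le D$, then $R^\sharp(D)\le I(X;Y)$. Moreover, $R^\sharp\le\overrightarrow R\le\overrightarrow H$.

*Proof.* For $Z\in\mathcal A^\perp$ one has $E\langle Z,Y\rangle=E\langle Z,\Pi m_Y\rangle=0$. This proves the first claim and $R^\sharp\le\overrightarrow R$. A causal code is a causal reproduction, and $I(X;Y)\le I(X;Y|U)\le H(Y|U)$. $\bullet$

**Theorem 2.4.** Under Assumptions 2.1, for every horizon, every source and every $D\ge0$:

1. $R^\sharp(D)\le\overrightarrow R(D)\le27\,\kappa\,R^\sharp(D)$;
2. $R^\sharp(D)\le\overrightarrow H(D)\le4.3\cdot10^5\,\kappa\,R^\sharp(D)$.

The lower bounds are Lemma 2.3. The upper bounds are proved in Sections III and IV.

One standard inequality will be used twice. For a random vector $\eta$, let $\mathsf s(\eta)\in[0,\infty]$ be the least $s$ such that $\log Ee^{\langle u,\eta\rangle}\le s|u|^2/2$ for all $u$. Apply the Donsker–Varadhan inequality to the law of $\eta$ given any variable $V$, optimize over $u$, and average. This gives

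$$E\big|E[\eta|V]\big|^2\le2\,\mathsf s(\eta)\,I(\eta;V).\tag{6}$$

## III. EXISTENCE OF NEARLY OPTIMAL CAUSAL RECONSTRUCTION KERNELS

A separation argument first produces reproductions that are asymptotically causal in the conditional mean. Their unbiasedness controls a Gaussian channel at all gains together. That channel then yields a causal kernel.

### A. Separation

**Lemma 3.1.** Let $\mathcal S$ be a set of reproductions that contains $Y=0$ and is closed under mixing. Let $\phi:\mathcal S\to\mathbb R$ be convex under mixing. Suppose that

$$\inf_{Y\in\mathcal S}\{\phi(Y)-2E\langle Z,Y\rangle\}\le b\qquad\text{for all }Z\in\mathcal A^\perp.$$

Then there are $Y^{(k)}\in\mathcal S$ with $\|\Pi m_{Y^{(k)}}\|\to0$ and $\limsup_k\phi(Y^{(k)})\le b$.

*Proof.* The set $\mathcal C=\{(\Pi m_Y,c):Y\in\mathcal S,\ c\ge\phi(Y)\}$ is convex in $\mathcal A^\perp\times\mathbb R$. It suffices to show that $(0,b)$ lies in its closure. Otherwise there are $Z\in\mathcal A^\perp$, $\lambda\in\mathbb R$ and $\epsilon>0$ such that

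$$\lambda c-2E\langle Z,z\rangle\ge\lambda b+\epsilon\qquad\text{for all }(z,c)\in\mathcal C.$$

Letting $c\to\infty$ shows that $\lambda\ge0$, and $Y=0$ excludes $\lambda=0$. Then $Z/\lambda$ contradicts the hypothesis. $\bullet$

### B. Unbiased Descriptions and the Gaussian Channel

Let $\eta$ be a square-integrable vector in $\mathbb R^p$, and let $G$ be an independent standard normal vector. Define

$$J_\eta(t)=I(\eta;t\eta+G),\qquad K_\eta(\tau)=\tau\int_\tau^\infty\frac{J_\eta(t)}{t^2}\,dt.$$

The error $\mathrm{mmse}(t)=E|\eta-E[\eta|t\eta+G]|^2$ is non-increasing. The I-MMSE identity [21] gives

$$J_\eta(t)=\int_0^tu\,\mathrm{mmse}(u)\,du\ \ge\ \frac{t^2}{2}\,\mathrm{mmse}(t).\tag{7}$$

**Lemma 3.2.** If $V$ is square-integrable and $E[V|\eta]=\eta$, then

$$\int_0^\infty\frac{J_\eta(t)}{t^2}\,dt\le\sqrt{8\,I(\eta;V)\,E|V-EV|^2}.$$

*Proof.* By (7) and Fubini's theorem, the left side equals $\int_0^\infty\mathrm{mmse}(t)\,dt$. Put

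$$\Psi(t)=\max E\langle t\eta+G,\eta'\rangle-tE|\eta|^2,$$

where the maximum is over couplings of $t\eta+G$ with a vector $\eta'$ that has the law of $\eta$. The choice $\eta'=\eta$ shows that $\Psi\ge0$.

Realize a maximizer at $t$ so that $\eta'$ is conditionally independent of $(\eta,G)$ given $t\eta+G$. It is then a randomized estimator of $\eta$. Using the same $\eta'$ at $u<t$ gives

$$\Psi(u)-\Psi(t)\ge(t-u)\big(E|\eta|^2-E\langle\eta,\eta'\rangle\big)=\frac{t-u}{2}E|\eta-\eta'|^2\ge\frac{t-u}{2}\,\mathrm{mmse}(t).$$

Sum over a grid and refine it. This yields $\int_0^\infty\mathrm{mmse}(t)\,dt\le2\Psi(0)$.

Now $\Psi(0)=E\langle G',\eta\rangle$ for some standard normal $G'$ coupled with $\eta$. Take $G'$ conditionally independent of $V$ given $\eta$. Unbiasedness, the Cauchy–Schwarz inequality and (6) give

$$\Psi(0)=E\langle G',V\rangle=E\big\langle E[G'|V],V-EV\big\rangle\le\sqrt{2I(G';V)\,E|V-EV|^2}.$$

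Finally, $I(G';V)\le I(\eta;V)$ by data processing. $\bullet$

The total variance in Lemma 3.2 can be much larger than the conditional variance. Conditioning on three copies of the description removes this defect.

**Lemma 3.3.** For a finite-dimensional reproduction $Y$ with $I(X;Y)\le r$, and every $\tau>0$,

$$K_{m_Y}(\tau)\le3r+\tau\sqrt{32\,r\,v_Y/3}.\tag{8}$$

*Proof.* Write $m=m_Y$. Let $Y^{(1)},\ldots,Y^{(4)}$ be copies of $Y$ that are conditionally independent given $X$, and let $S=(Y^{(1)},Y^{(2)},Y^{(3)})$. Then $I(X;S)\le3r$, so

$$J_m(t)\le3r+I(m;tm+G|S).\tag{9}$$

The fourth copy satisfies $E[Y^{(4)}|m,S]=m$ and $I(m;Y^{(4)}|S)\le I(X;Y^{(4)}|S)\le r$. Also,

$$E\big|Y^{(4)}-E[Y^{(4)}|S]\big|^2\le E\Big|Y^{(4)}-\tfrac13\sum_{j=1}^3Y^{(j)}\Big|^2=\tfrac43v_Y.$$

Apply Lemma 3.2 to $(m,Y^{(4)})$ conditionally on $S$, and average by the Cauchy–Schwarz inequality. The result is

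$$\int_0^\infty I(m;tm+G|S)\,t^{-2}\,dt\le\sqrt{32\,r\,v_Y/3}.$$

Together with (9), this proves (8). $\bullet$

A *finite projection* will mean $P=\oplus_iP_i$, where each $P_i$ is an orthogonal projection of finite rank on $\mathcal Y_i$. Such a map preserves $\mathcal A$.

**Lemma 3.4.** Let $R^\sharp(D)<r<\infty$. There is $m\in\mathcal A$ such that $v=(D-\bar d(m))/\alpha\ge0$ and the following hold.

1. If $v=0$, then $m$ is discrete and $H(m)\le r$.
2. If $v>0$, then for every finite projection $P$ and every $a\ge1$, the number $\tau=a\sqrt{54r/v}$ satisfies

$$K_{Pm}(\tau)\le27ar,\qquad \frac{2K_{Pm}(\tau)}{\tau^2}\le\frac va.\tag{10}$$

*Proof.* Apply Lemma 3.1 with $\mathcal S=\{Y:I(X;Y)\le r\}$, $\phi(Y)=Ed(X,Y)$ and $b=D$. The conditional means of the resulting sequence are bounded in $\mathcal H$. A subsequence therefore converges weakly to some $m$, and $\Pi m=0$.

By Mazur's lemma, mixtures of the tails of this subsequence give a new sequence $Y^{(k)}\in\mathcal S$ whose conditional means $m^{(k)}$ converge to $m$ in norm. It still satisfies $\limsup_kEd(X,Y^{(k)})\le D$. By (4), $\limsup_kv_{Y^{(k)}}\le v$, and in particular $v\ge0$.

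If $v=0$, then $(X,Y^{(k)})\to(X,m)$ in law. Lower semicontinuity of mutual information gives $I(X;m)\le r$. Since $m$ is a function of $X$, it is discrete with $H(m)\le r$.

If $v>0$, apply (8) to $PY^{(k)}$. Lower semicontinuity gives $J_{Pm}(t)\le\liminf_kJ_{Pm^{(k)}}(t)$ for each $t$. By Fatou's lemma,

$$K_{Pm}(\tau)\le3r+\tau\sqrt{32rv/3}=(3+24a)r\le27ar.$$

The second inequality in (10) follows from the value of $\tau$. $\bullet$

### C. A Causal Kernel with Prescribed Conditional Mean

**Lemma 3.5.** Let $m\in\mathcal A$ be finite-dimensional, with $K_m(\tau)<\infty$. There is a causal reproduction $Y$ such that

$$m_Y=m,\qquad I(X;Y)\le K_m(\tau),\qquad v_Y\le2K_m(\tau)/\tau^2.$$

*Proof.* Let $B_0,\ldots,B_n$ be independent standard Brownian motions of the appropriate dimensions, independent of $X$. Put $O_i(s)=sm_i+B_i(s)$ and

$$M_i(t)=E[m_i\,|\,O_j(s):j\le i,\ s\le t^2].$$

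The endpoint $O^i(t^2)$ is sufficient for these paths. Bayes' formula therefore gives a jointly measurable version of $M$. Sufficiency also shows that all the paths up to time $t^2$ together carry information $J_m(t)$ about $X$.

Write $\Delta(t)=M(t)-m$ and $e(t)=E|\Delta(t)|^2$. The chain rule and the conditional form of (7) give

$$J_m(t)=\sum_{i=0}^nI\big(m_i;O_i(t^2)\,\big|\,O^{i-1}(t^2)\big)\ge\frac{t^2}{2}e(t).$$

Consequently

$$\frac1\tau\int_\tau^\infty e(t)\,dt\le\frac{2K_m(\tau)}{\tau^2}<\infty.\tag{11}$$

Let $T$ be independent of $(X,B)$, with $\mathbb P(T>t)=\tau/t$ for $t\ge\tau$. Define

$$Y=\frac1\tau\Big(TM(T)-\int_\tau^TM(t)\,dt\Big).\tag{12}$$

The vector $Y^i$ is a function of $(m^i,B^i,T)$, so $Y$ is causal. It depends on the observations only up to time $T^2$. Hence $I(X;Y)\le EJ_m(T)=K_m(\tau)$.

From (12),

$$\tau(Y-m)=T\Delta(T)-\int_\tau^T\Delta(t)\,dt.$$

Averaged over $T$, each of the two terms equals $\tau\int_\tau^\infty\Delta(t)\,t^{-1}dt$. This integral converges absolutely in mean by (11) and the Cauchy–Schwarz inequality. Thus $m_Y=m$.

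The conditioning in $M_i(t)$ increases with $t$, so $E\langle\Delta(u),\Delta(t)\rangle=e(t)$ for $u\le t$. It follows that

$$\tau^2E\big[|Y-m|^2\,\big|\,T\big]=(2\tau T-T^2)e(T)+2\int_\tau^T(t-\tau)e(t)\,dt.$$

The expectation of the right side is

$$\tau\int_\tau^\infty\Big(\frac{2\tau}{t}-1\Big)e(t)\,dt+\tau\int_\tau^\infty\Big(2-\frac{2\tau}{t}\Big)e(t)\,dt=\tau\int_\tau^\infty e(t)\,dt.$$

Now (11) gives the bound on $v_Y$. $\bullet$

*Proof of Theorem 2.4, part 1.* Assume $R^\sharp(D)<r<\infty$, and take $m,v$ from Lemma 3.4. If $v=0$, the reproduction $Y=m$ has distortion $D$ and rate at most $r$.

If $v>0$, fix $a>\kappa$, so that $\beta v/a<\alpha v$. By continuity of $\bar d$, some finite projection satisfies $\bar d(Pm)+\beta v/a\le D$. Apply Lemma 3.5 to $Pm$. By (10) and (4), the resulting causal reproduction has rate at most $27ar$ and distortion at most $D$. Let $a\downarrow\kappa$ and $r\downarrow R^\sharp(D)$. $\bullet$

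## IV. CAUSAL CODES

In this section the Gaussian observations are replaced by binary questions. They are asked at a rate which makes the entropy of the answers proportional to the current squared error.

**Lemma 4.1.** Let $m\in\mathcal A$ be finite-dimensional and let $t>0$. There is a causal code $M$ with

$$H(M|U)\le17J_m(t),\qquad E|m-M|^2\le52J_m(t)/t^2.$$

*Proof.* Write $J=J_m(t)$. If $J=0$, then $m$ is constant and there is nothing to prove. Otherwise let $V=E[m|tm+G]$. Then $I(X;V)\le J$, and $E|m-V|^2\le2J/t^2$ by (7). The variable $V$ is used only in the analysis.

Choose $w\in\mathcal A$ taking finitely many values, so close to $m$ that

$$\delta:=E|w-V|^2\le\frac{51J}{25t^2},\qquad\|m-w\|\le\frac{(\sqrt{52}-\sqrt{51})\sqrt J}{t}.\tag{13}$$

Set $s=t^2/3$, and let $h$ be the binary entropy function.

*The code.* Let $C$ be a set of values of $w$ having positive probability, and condition on $w\in C$. For a coordinate $w_{ik}$ of $w_i$, let $c$ be its smallest conditional median. For $z\in\mathbb R$, let $p$ be the smaller of the conditional probabilities of $\{w_{ik}>z\}$ and $\{w_{ik}\le z\}$. It is the first of these for $z\ge c$ and the second for $z<c$. Therefore

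$$\int2|z-c|\,p\,dz=E[(w_{ik}-c)^2\,|\,w\in C].\tag{14}$$

Define $\varphi(C,i,k,z)=2s|z-c|\,p/h(p)$, with value zero when $p=0$. This function is bounded and has bounded support in $z$.

Let $U$ be a Poisson process of unit intensity, independent of $(X,V)$, with points $(u,k,z,\ell)$. Here $u\in[0,n+1)$, $k$ indexes a coordinate of $w_{\lfloor u\rfloor}$, and $(z,\ell)$ ranges over a bounded rectangle that contains all the regions $0\le\ell<\varphi$.

Start with $C$ equal to the range of $w$, and process the points in order of $u$. At a point with $i=\lfloor u\rfloor$ and $0\le\ell<\varphi(C,i,k,z)$, ask whether $w_{ik}>z$. Then restrict $C$ according to the answer. Let $C_u$ be the set in force just before time $u$, and let $Q$ be the list of all answers.

Let $M_i$ be the mean of $w_i$ under $\mathbb P(\cdot\,|\,w\in C)$ with $C=C_{i+1}$. It is a function of $(X^i,U)$, and $H(M|U)\le H(Q|U)$.

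*Entropy and distortion.* Given $U$ and the answers before time $u$, the law of $(X,V)$ is its original law conditioned on $w\in C_u$. Abbreviate

$$[f]=E\int_0^{n+1}\sum_k\int f\,dz\,du,$$

where $f$ is evaluated at $C=C_u$ and $i=\lfloor u\rfloor$. Put $\mathcal E=[\,2|z-c|\,p\,]$.

Each question contributes $h(p)$ to the chain rule for $H(Q|U)$. The compensation formula for the Poisson process gives

$$H(Q|U)=[\varphi\,h(p)]=s\mathcal E.\tag{15}$$

For each $u\in[i,i+1)$, the estimator $M_i$ has mean squared error no larger than that of the vector of medians at time $u$. By (14),

$$E|w-M|^2\le\mathcal E.\tag{16}$$

*Comparison with $V$.* Let $q$ be the probability, given $w\in C$, that the indicators of $\{w_{ik}>z\}$ and $\{V_{ik}>z\}$ differ. The conditional entropy of the answer given $V$ is at most $\min\{h(p),h(q)\}$.

The function $h(x)/\sqrt{x(1-x)}$ is non-decreasing on $(0,\frac12]$. Indeed, its derivative has the sign of $(1-x)\log(1-x)-x\log x$, which is concave there and vanishes at both ends. Considering $q\le p$ and $q>p$ separately, one obtains

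$$\min\{h(p),h(q)\}\le h(p)\sqrt{2q/p}.$$

The chain rule, compensation and the Cauchy–Schwarz inequality now give

$$H(Q|U,V)\le s\big[\,2|z-c|\sqrt{2pq}\,\big]\le s\sqrt{2\mathcal E\,[\,2|z-c|\,q\,]}.$$

The two indicators differ only for $z$ between $w_{ik}$ and $V_{ik}$. The integral of $2|z-c|$ over that interval is at most

$$2|w_{ik}-V_{ik}|\,|w_{ik}-c|+|w_{ik}-V_{ik}|^2.$$

Hence $[\,2|z-c|\,q\,]\le2\sqrt{\mathcal E\delta}+\delta$. Also $I(V;Q|U)\le I(V;X)\le J$. With (15), this gives

$$s\mathcal E\le J+s\sqrt{2\mathcal E\big(2\sqrt{\mathcal E\delta}+\delta\big)}.\tag{17}$$

If $\mathcal E\le25\delta$, then $s\mathcal E\le17J$ by (13). If $\mathcal E>25\delta$, then (17) gives $(1-\sqrt{22/25})\,s\mathcal E\le J$, and again $s\mathcal E\le17J$. Thus $H(M|U)\le17J$, and $E|w-M|^2\le51J/t^2$ by (16). The triangle inequality and (13) finish the proof. $\bullet$

**Lemma 4.2.** Under the hypotheses of Lemma 3.5, there is a causal code $Y$ with

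$$m_Y=m,\qquad H(Y|U)\le51K_m(\tau),\qquad v_Y\le624K_m(\tau)/\tau^2.$$

*Proof.* Put $J_j=J_m(2^j\tau)$. Since $J_m$ is non-decreasing, $\sum_{j\ge0}2^{-j}J_j\le2K_m(\tau)$.

Let $M^{(j)}$ be the code of Lemma 4.1 for $t=2^j\tau$, with independent Poisson processes for different $j$. Denote its rate by $H_j$ and its squared error by $E_j$. Then

$$\sum_{j\ge1}2^jE|M^{(j)}-M^{(j-1)}|^2\le6\sum_{j\ge0}2^jE_j\le\frac{624K_m(\tau)}{\tau^2}.\tag{18}$$

In particular, $\sum_{j\ge1}(M^{(j)}-M^{(j-1)})$ converges absolutely in $L^2$ to $m-M^{(0)}$.

Let $N$ be independent of everything else, with $\mathbb P(N=j)=2^{-j}$ for $j\ge1$. Let $U$ consist of $N$ and the Poisson processes, and set

$$Y=M^{(0)}+2^N\big(M^{(N)}-M^{(N-1)}\big).$$

This is a causal code. Its average over $N$ is $m$, so $m_Y=m$ and $v_Y$ is at most the left side of (18). Finally,

$$H(Y|U)\le H_0+\sum_{j\ge1}2^{-j}(H_j+H_{j-1})=\frac32\sum_{j\ge0}2^{-j}H_j\le51K_m(\tau).\quad\bullet$$

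*Proof of Theorem 2.4, part 2.* Take $r,m,v$ as in part 1. If $v=0$, then $m$ is itself a causal code with distortion $D$ and rate at most $r$.

Otherwise fix $a>312\kappa$, and choose a finite projection with $\bar d(Pm)+312\beta v/a\le D$. By (10), Lemma 4.2 applied to $Pm$ gives $v_Y\le312v/a$ and $H(Y|U)\le51\cdot27\,ar$. By (4), the distortion is at most $D$. Let $a\downarrow312\kappa$ and $r\downarrow R^\sharp(D)$, and note that $51\cdot27\cdot312=429624$. $\bullet$

Some restriction on the distortion is necessary in part 2. For fair independent bits under Hamming distortion, the causal code rate per letter is $(1-2D)\log2$ [3]. The causal rate distortion function per letter is $\log2-h(D)$. Their ratio is unbounded as $D\uparrow\frac12$.

## V. OPTIMAL RECONSTRUCTION KERNEL FOR GAUSSIAN SOURCES

Let $X$ be a finite-dimensional centered Gaussian source with arbitrary covariance. Let $\xi_i$ be linear in $X^i$, let $\mathcal Y=\mathbb R^p$, and use squared error.

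Orthogonalization gives a standard normal vector $W=(W_0,\ldots,W_n)$ such that $W^i$ and $X^i$ determine each other. Then $\xi=LW$ with $L$ block lower triangular. Every block strictly upper triangular matrix $F$ gives a completion $(L+F)W$.

For a matrix $M$ with singular values $\sigma_j$, and for $\theta>0$, put

$$\mathsf R_\theta(M)=\sum_j\tfrac12\log^+\frac{\sigma_j^2}{\theta},\qquad\mathsf D_\theta(M)=\sum_j\min\{\theta,\sigma_j^2\}.$$

Let $f_\theta(u)=u-\theta-\theta\log(u/\theta)$ for $u>\theta$, and $f_\theta(u)=0$ otherwise. Put $S_\theta(M)=f_\theta'(MM^T)$.

Classical reverse water-filling [26] states that every reproduction satisfies

$$I(X;Y)+\frac{E|MW-Y|^2}{2\theta}\ge\mathsf R_\theta(M)+\frac{\mathsf D_\theta(M)}{2\theta}.\tag{19}$$

Rate $\mathsf R_\theta(M)$ and distortion $\mathsf D_\theta(M)$ are attained by Shannon's kernel

$$Y=S_\theta(M)MW+N,\qquad N\sim\mathcal N(0,\theta S_\theta(M))\text{ independent of }X.\tag{20}$$

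**Theorem 5.1.** In this Gaussian setting, the function $F\mapsto\operatorname{tr}f_\theta\big((L+F)(L+F)^T\big)$ attains its minimum over block strictly upper triangular matrices. For any minimizer, the kernel (20) with $M=L+F$ is causal, and it attains

$$\overrightarrow R(D_\theta)=R^\sharp(D_\theta)=\mathsf R_\theta(M),\qquad D_\theta=\mathsf D_\theta(M)-\operatorname{tr}FF^T.$$

Every $D\in(0,\|\xi\|^2]$ equals $D_\theta$ for some $\theta$.

*Proof.* The function $f_\theta$ is continuously differentiable, and $f_\theta(u)\ge u/2-\theta$. So a minimizer exists.

The gradient of $M\mapsto\operatorname{tr}f_\theta(MM^T)$ is $2S_\theta(M)M$. At a minimizer its strictly upper blocks vanish. Thus $S_\theta(M)M$ is block lower triangular, and (20) is causal. By (5), it reproduces $\xi$ with distortion $D_\theta$. Therefore

$$\overrightarrow R(D_\theta)\le\mathsf R_\theta(M)=R_{MW}(D_\theta+\operatorname{tr}FF^T)\le R^\sharp(D_\theta)\le\overrightarrow R(D_\theta).$$

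It remains to cover all distortions. Let $\Lambda(\lambda)$ be the infimum of $I(X;Y)+\lambda E|\xi-Y|^2$ over causal $Y$. It is concave. Keep $F$ fixed, and write $\vartheta=1/(2\lambda)$. By (5) and (19),

$$\Lambda(\lambda)\ge\mathsf R_\vartheta(M)+\lambda\big(\mathsf D_\vartheta(M)-\operatorname{tr}FF^T\big),$$

with equality at $\vartheta=\theta$. The right side is differentiable in $\lambda$, with derivative $D_\theta$ at that point.

A concave function touched from below by a differentiable function is differentiable at the point of contact. Hence $D_\theta=\Lambda'(1/(2\theta))$ for every $\theta$, and $D_\theta$ is continuous. As $\theta\downarrow0$, one has $D_\theta\le p\theta\to0$. For $\theta\ge\|L\|_{\rm op}^2$, the matrix $F=0$ is a minimizer and $D_\theta=\|\xi\|^2$. The intermediate value theorem completes the proof. $\bullet$

## VI. PROPERTIES OF THE CAUSAL RATE DISTORTION FUNCTION

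Throughout this section the distortion is squared error, $\mathcal Y=\mathbb R^p$, $E\xi=0$ and $\xi\ne0$. Put

$$\gamma=\sup_{0\le D<\|\xi\|^2}\frac{\|\xi\|^2-D}{2\overrightarrow R(D)}\in(0,\infty].$$

The function $\overrightarrow R$ is convex and vanishes at $\|\xi\|^2$. Its left slope there is $-1/(2\gamma)$.

**Theorem 6.1.** For every source and every such signal,

$$\gamma\le\min_{Z\in\mathcal A^\perp}\mathsf s(\xi+Z)\le27\gamma.$$

*Proof.* Let $\eta=\xi+Z$. By (6), every reproduction satisfies $E|\eta-Y|^2\ge\|\eta\|^2-2\mathsf s(\eta)I(X;Y)$. For causal $Y$, (5) turns this into

$$E|\xi-Y|^2\ge\|\xi\|^2-2\mathsf s(\eta)I(X;Y).$$

This is the first inequality.

For the second, assume $\gamma<\infty$ and set $\theta=27\gamma$. On $\mathcal H$ define

$$g(\eta)=\sup_Y\{2E\langle\eta,Y\rangle-E|Y|^2-2\theta I(X;Y)\}\ge0.$$

Suppose that $g(\xi+Z)\ge2\epsilon>0$ for all $Z\in\mathcal A^\perp$. Apply Lemma 3.1 to the reproductions of finite information, with

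$$\phi(Y)=E|\xi-Y|^2+2\theta I(X;Y),\qquad b=\|\xi\|^2-2\epsilon.$$

Along a subsequence, $I(X;Y^{(k)})$ converges to some $r<\infty$. Put $D=\|\xi\|^2-2\theta r-\epsilon$, which is positive. For each $Z$, the reproductions $Y^{(k)}$ eventually satisfy the constraint in the definition of $R^\sharp(D)$. Thus $R^\sharp(D)\le r$, and Theorem 2.4 gives

$$2\theta r+\epsilon=\|\xi\|^2-D\le2\gamma\overrightarrow R(D)\le2\theta r.$$

This contradiction shows that $\inf_Zg(\xi+Z)=0$.

The function $g$ is a supremum of continuous affine functions, so it is weakly lower semicontinuous. The choice $Y=\eta+\sqrt\theta\,G$ gives

$$g(\eta)\ge\|\eta\|^2-p\theta-p\theta\log\Big(1+\frac{\|\eta\|^2}{p\theta}\Big),$$

so $g$ is coercive. Some completion $\eta$ therefore has $g(\eta)=0$.

Let $\psi$ be a bounded probability density with respect to $\mu$, and put $y=E[\psi\eta]$. For small $\delta>0$, let $Y=y$ with conditional probability $\delta\psi(X)$, and $Y=0$ otherwise. Then $I(X;Y)\le\delta E[\psi\log\psi]+O(\delta^2)$. Since $g(\eta)=0$, letting $\delta\downarrow0$ gives $|y|^2\le2\theta E[\psi\log\psi]$. Hence, for every $u$,

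$$E[\psi\langle u,\eta\rangle]-E[\psi\log\psi]\le\theta|u|^2/2.$$

Take $\psi$ proportional to $e^{\langle u,\eta\rangle}\mathbf 1\{\langle u,\eta\rangle\le k\}$ and let $k\to\infty$. This is the duality argument of Bobkov and Götze [27], and it gives $\mathsf s(\eta)\le\theta$. $\bullet$

For Gaussian completions, $\mathsf s((L+F)W)=\|L+F\|_{\rm op}^2$. Minimizing this norm is the completion problem of Nehari [28] and Arveson [29]. The minimum in Theorem 6.1 is its analogue for arbitrary source laws.

**Example 6.2 (completions are necessary).** Let $X=\xi=LW$ with scalar samples, where $L_{ij}=1/(i-j+1)$ for $j\le i$, and let $n\ge2$. Testing on a constant vector gives $\|L\|_{\rm op}\ge\log(n+1)-1$.

Complete $L$ by the same formula for $j>i+1$, and by zero for $j=i+1$. The completed matrix is a section of the convolution operator with coefficients $1/k$, $k\ne0$, whose norm is $\pi$. So $\gamma\le\pi^2$. The classical slope at zero rate is $-1/(2\|L\|_{\rm op}^2)$, and therefore

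$$\lim_{D\uparrow\|\xi\|^2}\frac{\overrightarrow R(D)}{R_\xi(D)}\ge\frac{(\log(n+1)-1)^2}{\pi^2}.$$

No absolute constant can thus compare $\overrightarrow R$ with $R_\xi$ at equal distortion.

**Example 6.3 (the envelope is not always exact).** Let $X_0$ be uniform on $\{\pm1\}$. Let $S$ equal $X_0$ or $0$ according to an independent fair coin. Put $X_1=bS$ with $b>0$, and $\xi=X$.

Let $\ell$ be the minimum of $\frac12I(X_0;V)+E(X_0-V)^2$ over variables $V$ generated from $X_0$. It is attained, because $V$ may be restricted to $[-1,1]$. A function of $X_0$ costs at least $\frac12\log2$, while flipping $X_0$ with a small probability costs less. So a minimizer has $v=E(V-E[V|X_0])^2>0$.

Set $Y_1=X_1$. Set $Y_0=V$ when $S=0$, and $Y_0=E[V|X_0]$ otherwise. Then $m_Y\in\mathcal A$ and

$$I(X;Y)+E|X-Y|^2=H(S)+\ell-v/2.$$

Now let $Y'$ be causal, with $I(X;Y')+E|X-Y'|^2\le H(S)+\ell$. The inequalities of Chebyshev and Fano give $H(S|Y')\le\delta_b$, where $\delta_b\to0$ as $b\to\infty$, uniformly in $Y'$. By causality, $(X_0,Y_0')$ is independent of the coin. Hence

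$$I(X;Y')\ge H(S)-\delta_b+\tfrac12I(X_0;Y_0'),$$

and the total cost of $Y'$ is at least $H(S)+\ell-\delta_b$. For large $b$, Lemma 2.3 gives $R^\sharp(D)<\overrightarrow R(D)$ at $D=E|X-Y|^2$.

## VII. CONCLUSION AND FUTURE WORK

### A. Conclusion

Under squared error, the constraint that the conditional mean of the reproduction be adapted accounts for the whole cost of causality, up to a factor 27 in rate and with no loss in distortion. This constraint is linear, and its dual is an envelope of classical rate distortion functions. The envelope also determines the entropy of causal codes up to an absolute factor, and it is exact for finite-dimensional linear Gaussian models.

### B. Future Work

The constants are not claimed to be optimal. The best constant in (3) lies in $(1,27]$, and the constant for codes is probably far too large. It is also open whether (3) has an analogue, with constants independent of the horizon, for Hamming distortion or for a separate distortion constraint at each time.
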